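# Identifying Learning One Item at a Time: Necessary and Sufficient Schedules for Hidden Markov Diagnostic Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learning systems present one problem at a time, rarely repeat a problem, and move students toward absorbing states of mastery. Existing identifiability theory for hidden Markov models (HMMs) does not cover this design. We develop such a theory for learning without forgetting. Our main result concerns the longitudinal DINA model with any Q-matrix, any attribute hierarchy, unknown parameters for every item, and arbitrary dependence among attributes. When items come in sessions of at least four, we give a necessary and sufficient condition on the order of the sessions for strict identifiability. For single-attribute items, it says that an attribute may be retired before another is introduced only if it is a prerequisite of the other. Under this condition the Fisher information is nonsingular at every parameter value. We also show that $4K$ binary responses identify a model with $K$ attributes, which is optimal for single-attribute items without a hierarchy. Finally, we identify unrestricted learning HMMs with $r$ states from $2r+1$ rounds of items that separate the states. No result requires a repeated item, stationarity, or a rank assumption.

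**Keywords:** attribute hierarchy; DINA model; heterogeneous hidden Markov models; identifiability; knowledge tracing

## 1. Introduction

Online tutors record learning at a very fine resolution. A student answers one problem, possibly learns from it, and moves on to a new one. Hidden Markov models (HMMs) are the standard description of such records, from knowledge tracing (Corbett & Anderson, 1995) to restricted HMMs (RHMMs) whose states are profiles of $K$ binary attributes (Chen et al., 2018). The target of inference is the transition matrix $A$. It says how quickly each attribute is acquired and how mastering one attribute changes the chance of acquiring another. A researcher therefore needs to know which sequences of items determine $A$.

Three features make this question difficult. Every item is new, so the emission matrix changes at each step. Responses are binary, so each emission matrix has rank at most two, although there may be $2^K$ states. Finally, learning can occur between any two items, so items cannot be pooled into a test of a single state.

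Earlier work avoids at least one of these features. Allman et al. (2009) and Alexandrovich et al. (2016) studied HMMs with constant emissions. Liu et al. (2023) and Wayman et al. (2026) identified RHMMs in which one multi-item test is repeated at every wave. Ma et al. (2026) allowed different items at two waves, provided that each wave is an identifiable test by itself. The closest work is Liu and Culpepper (2025), who allowed time-varying emissions. Their strict identifiability theorems require a full-rank emission matrix that is used on two adjacent occasions. With absorbing states they also require several items at the first occasion. They left open the case of a reducible chain observed through one item per occasion, and they named attribute hierarchies as a further problem.

For cross-sectional tests, Gu and Xu (2019) found the exact identifiability condition for the DINA model, and Gu and Xu (2023) treated hierarchies. These conditions depend only on which items are given. Once students learn during the test, the order of the items also matters. To our knowledge, no exact condition was known in that setting.

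This article addresses the open case for chains without forgetting, which is the situation that motivated it. Our main result, Theorem 2, characterizes the identifiable session designs of the longitudinal DINA model for every Q-matrix and hierarchy. Theorem 1 covers unrestricted items, and Theorem 3 determines the shortest design built from single-attribute items. In each result, the irreversibility of learning supplies the information that earlier theory obtained from repeated items and rank assumptions.

Section 2 treats unrestricted HMMs and Section 3 treats RHMMs. Section 4 turns the results into design advice, and Section 5 discusses their limits. The proofs are in the Appendix.

## 2. Unrestricted learning HMMs

### 2.1. Overview

Let $Z_1,\dots,Z_T$ be a Markov chain on $[r]=\{1,\dots,r\}$, where $r\ge2$. It has initial distribution $\pi$, written as a row vector, and a constant transition matrix $A$. The response $Y_t$ to item $t$ takes finitely many real values. Given the hidden path, the responses are independent with probabilities $P_t(y,z)=\mathrm P(Y_t=y\mid Z_t=z)$. The emission matrices $P_1,\dots,P_T$ are unknown, and no two need be equal. We write $\theta_t(z)=\mathrm E(Y_t\mid Z_t=z)$.

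**Definition 1 (Learning HMM).** An HMM is a *learning HMM* if no transition makes an item harder. That is, for all $t$,
$$A(z,z')>0\quad\Longrightarrow\quad\theta_t(z')\ge\theta_t(z).\tag{1}$$

Every monotone diagnostic model without forgetting satisfies (1).

**Assumption 1.** For every state $z$, $\pi(z)>0$ and $A(z,z)>0$.

Off-diagonal entries of $A$ may vanish, and any number of states may be absorbing. In particular, $A=I$, the hypothesis of no learning, is allowed.

**Definition 2 (Separation).** Item $t$ *separates* $z$ and $z'$ if $\theta_t(z)\ne\theta_t(z')$. It is *two-level* if $\theta_t$ takes two values. A set of items is *resolving* if each pair of states is separated either by a two-level item in the set or by at least $r-1$ items in the set.

### 2.2. Identifiability

**Theorem 1 (Strict identifiability for learning HMMs).** *Let a learning HMM satisfy Assumption 1. Suppose that the occasions split into three consecutive stretches $I_1,I_2,I_3$ such that*

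*(a) $I_1$ and $I_3$ are resolving, and*

*(b) each pair of states is separated by at least three items in $I_2$.*

*Then every learning HMM with at most $r$ states and the same response distribution has the same $\pi$, $A$, and $P_1,\dots,P_T$, up to one permutation of the states.*

Appendix A contains the proof.

**Remark 1.** Call a stretch of items a round if each pair of states is separated by one of its items. Theorem 1 needs $2r+1$ rounds in general and five rounds of two-level items. Alexandrovich et al. (2016) obtained the same number $2r+1$ for stationary ergodic HMMs with constant emissions.

The general count is within two of the best possible. Take $A=I$ and $2r-2$ copies of a binary item with distinct success probabilities. The response distribution is then determined by $2r-2$ moments of a mixing distribution with $2r-1$ parameters.

## 3. Restricted learning HMMs

### 3.1. Overview and definitions

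An attribute hierarchy is a partial order on $[K]$, possibly with no relations. Let $\langle k\rangle$ consist of attribute $k$ and all its prerequisites. A *profile* is a set $\alpha\subseteq[K]$ that contains $\langle k\rangle$ whenever it contains $k$. The hidden states are the profiles, and $r$ is their number.

Item $t$ has a known *requirement* $q_t$. This is the nonempty set of attributes in row $t$ of the Q-matrix, together with their prerequisites. The sequence $(q_1,\dots,q_T)$ is the *schedule*.

**Definition 3 (Longitudinal DINA model).** The ideal response at occasion $t$ is $X_t=1\{q_t\subseteq Z_t\}$. As in Junker and Sijtsma (2001), the binary response satisfies
$$\mathrm P(Y_t=1\mid Z_t)=g_t+(h_t-g_t)X_t,\qquad 0<g_t<h_t<1,$$
where $g_t$ and $1-h_t$ are the guessing and slipping probabilities. The parameter space $\Omega$ consists of all $\omega=(\pi,A,g,h)$ that satisfy Assumption 1 and have $A(\alpha,\beta)=0$ unless $\alpha\subseteq\beta$. A schedule is *strictly identifiable* if distinct points of $\Omega$ give distinct response distributions.

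There is no other restriction on $A$. Without a hierarchy it has $3^K-2^K$ free entries.

**Definition 4 (Pure and isolating items).** Item $t$ is *pure* for $k$ if $q_t=\langle k\rangle$. For $j\notin\langle k\rangle$, item $t$ *isolates $j$ given $k$* if
$$j\in q_t\subseteq\langle j\rangle\cup\langle k\rangle .$$

For a student who has attribute $k$, such an item measures exactly attribute $j$. Without a hierarchy, its requirement is $\{j\}$ or $\{j,k\}$.

**Definition 5 (Sessions).** A *session* is a maximal run of consecutive items with the same requirement. In a *session schedule*, every session has at least four items. In any schedule, an item is *interior* if its requirement also occurs both earlier and later.

Items within a session share a requirement, but each has its own parameters.

### 3.2. A necessary and sufficient condition

Consider the following conditions on the schedule.

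- **(C1)** Every attribute has a pure item.
- **(C2)** For every $k$ and every $j\notin\langle k\rangle$, some item after the first pure item for $k$ isolates $j$ given $k$.

**Theorem 2 (Identifiable schedules).** *Fix any attribute hierarchy.*

*(a) Every strictly identifiable schedule satisfies (C1) and (C2).*

*(b) A session schedule is strictly identifiable if and only if it satisfies (C1) and (C2).*

*(c) An arbitrary schedule is strictly identifiable if the following holds for every $k$. There are at least $r+1$ interior pure items for $k$, and for each $j\notin\langle k\rangle$, at least $r+1$ interior items after the second pure item for $k$ isolate $j$ given $k$.*

*For the identifiable schedules in (b) and (c), the Fisher information is nonsingular at every point of $\Omega$.*

Appendix B proves the theorem and the two corollaries below.

**Remark 2.** Condition (C1) is the familiar completeness of the Q-matrix, whereas (C2) has no cross-sectional counterpart. By (a) and (c), the criterion is exact for all schedules up to the number of items that witness it. The session length four in (b) cannot be lowered, by Theorem 3(b) with $K=1$.

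**Remark 3.** Items of any other kind, including polytomous items with unrestricted emission matrices, may be inserted between sessions. The sufficiency proof is unchanged and identifies their emission matrices too.

**Corollary 1 (Single-attribute sessions).** *Consider a session schedule of pure items that covers every attribute. It is strictly identifiable if and only if $j$ is a prerequisite of $k$ whenever the last item for $j$ precedes the first item for $k$.*

**Example 1 (Blocked practice).** Take two attributes and no hierarchy. Give any number of items for attribute 1, followed by any number for attribute 2. Order the profiles as $\emptyset,\{1\},\{2\},\{1,2\}$, let $\pi$ be uniform, and put
$$A_\epsilon=\begin{bmatrix}0.7&0.1&0.1-\epsilon&0.1+\epsilon\\0&0.8&0&0.2\\0&0&0.6+\epsilon&0.4-\epsilon\\0&0&0&1\end{bmatrix}.$$
For any fixed item parameters, all $\epsilon\in[-0.1,0.1]$ give the same response distribution (Appendix B.1). At $\epsilon=0.1$, having attribute 2 does not change the probability of acquiring attribute 1. At $\epsilon=-0.1$, it multiplies that probability by five.

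**Corollary 2 (Estimation).** *Consider an identifiable schedule from Theorem 2(b) or (c) and a compact set $\Omega_0\subset\Omega$. Let $\hat\omega\in\Omega_0$ minimize the Euclidean distance between the response-pattern probabilities and their observed frequencies among $n$ independent students. Then*
$$\sup_{\omega\in\Omega_0}\mathrm E_\omega\|\hat\omega-\omega\|^2=O(1/n).$$

### 3.3. Four items per attribute

The next result does not require sessions. It also gives uniqueness in a much larger class of models.

**Theorem 3 (Shortest schedules of pure items).**

*(a) Fix any hierarchy. Suppose that the schedule splits into three consecutive stretches containing, respectively, at least one, two, and one pure items for every attribute, in any order. Then the schedule is strictly identifiable. Moreover, for each $\omega\in\Omega$, every HMM with at most $r$ states, a transition matrix with positive diagonal, and the same response distribution equals $\omega$ up to a permutation of the states.*

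*(b) If there is no hierarchy and all items are pure, strict identifiability requires at least four items for every attribute. The shortest identifiable schedule of this kind therefore has exactly $4K$ items.*

Appendix C contains the proof.

**Remark 4.** The competing model in (a) is not assumed to share the Q-matrix, the hierarchy, the DINA form, or the absence of forgetting.

## 4. Practical considerations for scheduling items

Conditions (C1) and (C2) can be checked from the syllabus before any data are collected. Table 1 gives examples.

**Table 1.** Identifiability of some session schedules. Each set is the requirement of one session.

| Hierarchy | Order of sessions | Strictly identifiable |
|---|---|---|
| None | $\{1\},\{2\}$ | No |
| None | $\{1\},\{2\},\{1\}$ | Yes |
| None | $\{1\},\{2\},\{1,2\}$ | Yes |
| None | $\{1,2\},\{1\},\{2\}$ | No |
| None | $\{1\},\{2\},\{3\},\{1,2,3\}$ | No |
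| None | $\{1\},\{2\},\{3\},\{2\},\{1\}$ | Yes |
| 1 is a prerequisite of 2 | $\{1\},\{1,2\}$ | Yes |
| 1 is a prerequisite of 2 | $\{1,2\},\{1\}$ | No |

First, the Q-matrix alone does not decide identifiability. The third and fourth rows of Table 1 use the same items in different orders.

Second, a course that assesses each attribute in a single block of pure items is strictly identifiable only when the attributes form a chain of prerequisites and the blocks follow that chain. Otherwise, longer blocks do not help. A final session that requires every attribute need not help either. One review session of pure items per attribute, given after all attributes have been introduced, always suffices.

Third, anchor items are unnecessary. Four passes through the attributes, with a new pure item on every occasion, determine all learning and item parameters. This is useful when memory effects make repeated items unattractive.

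## 5. Discussion

For session designs under the DINA model, we have determined exactly when a stream of new binary items identifies the learning process. We have also given sufficient conditions for unrestricted monotone items and a sharp length for schedules of pure items.

The results assume that the true chain has a constant transition matrix, no forgetting, and a positive initial distribution on the permissible profiles. They therefore complement the multi-item theorem of Liu and Culpepper (2025), which allows forgetting. Our necessity statements concern strict identifiability, and a schedule that violates (C2) may still be identifiable outside a null set. The general counterexample sets some transition probabilities to zero, although Example 1 shows that failure also occurs in the interior of $\Omega$.

Three questions remain. Theorem 2 does not settle every irregular schedule in which only a few items witness (C1) or (C2). We do not have an exact ordering criterion for items with more than two levels. Finally, Corollary 2 does not say how the required sample size grows with $K$.

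## Appendix

## A. Proof of Theorem 1

We first show that two equivalent models differ by a time-dependent change of basis. Monotonicity makes the change of basis triangular, and counting zeros shows that it is the identity. Bars mark quantities of the competing model. We write $D_t=\operatorname{diag}(\theta_t)$, and $\mathbb R^N$ denotes the column vectors supported on a set $N$ of states.

### A.1. Zeros of sequences

For $x:\mathbb Z\to\mathbb R$, define the shift $(\mathsf Sx)(t)=x(t+1)$. The next lemma is a discrete form of the classical Rolle argument for Chebyshev systems (Karlin & Studden, 1966).

**Lemma 1.** *Let $\mathcal P=\prod_{i=1}^n(\mathsf S-\lambda_i)$ with all $\lambda_i>0$.*

*(a) If $\mathcal Px>0$ everywhere and $x$ vanishes at $t_1<\dots<t_n$, then $x(t)>0$ for all $t>t_n$. In particular, $\mathcal Px>0$ implies that $x$ has at most $n$ zeros.*

*(b) If $\mathcal Px\equiv0$ and $x$ has at least $n$ zeros, then $x\equiv0$.*

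*Proof.* If $y=(\mathsf S-\lambda)x$ and $s<s'$, then
$$\lambda^{-s'}x(s')-\lambda^{-s}x(s)=\sum_{s\le t<s'}\lambda^{-t-1}y(t).\tag{A1}$$
Say that $x$ has an alternation of length $m$ if $(-1)^{m-i}x(t_i)\le0$ at some points $t_1<\dots<t_m$. Applying (A1) between consecutive points shows that $y$ then has an alternation of length $m-1$. If (a) fails, $x$ has an alternation of length $n+1$. Hence $\mathcal Px\le0$ somewhere, a contradiction.

For (b), suppose that $x\not\equiv0$. Take the largest $m<n$ for which $\prod_{i\le m}(\mathsf S-\lambda_i)x\not\equiv0$. This sequence is geometric with positive ratio, so it has a constant strict sign. By (a), $x$ has at most $m$ zeros. □

### A.2. Ranks of the past and the future

Define
$$F_c(y,z)=\mathrm P\big((Y_1,\dots,Y_c)=y,\ Z_c=z\big),\qquad B_c(z,y)=\mathrm P\big((Y_{c+1},\dots,Y_T)=y\mid Z_c=z\big).$$
The next proof adapts to a moving state the device of Xu (2017), who eliminated latent classes by subtracting item parameters from responses.

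**Lemma 2.** *Let a learning HMM satisfy Assumption 1. If the items after $c$ are resolving, then $B_c$ has rank $r$. If the items up to $c$ are resolving, then $F_c$ has rank $r$.*

*Proof.* Suppose that $vB_c=0$ for a row vector $v$ with nonempty support $S$. Start with $N=[r]$ and process $t=T,T-1,\dots,c+1$ in turn. At step $t$, put $m_t=\max_{z\in N}\theta_t(z)$. If some state of $S\cap N$ has $\theta_t<m_t$, call $t$ *used* and replace $N$ by $\{z\in N:\theta_t(z)<m_t\}$.

The set $S\cap N$ never becomes empty. Suppose that two of its states survive to the end. Then every item separating them was used. A two-level item would have removed one of the two states, and $r-1$ used items would leave $|N|\le1$. Hence exactly one state $z^*\in S$ survives.

Let $\phi=\prod_{t\text{ used}}(m_t-Y_t)$. Its conditional mean given the hidden path is $\prod_{t\text{ used}}(m_t-\theta_t(Z_t))$. By (1), a path that lies in any of the sets $N$ at some time lay in that set at all earlier times. Suppose that the product is nonzero, and go backward through the used items. At each one, $Z_t$ lies in the set $N$ before the update. Its factor is therefore positive, and $Z_t$ lies in the updated set.

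Thus the product is nonnegative and vanishes unless $Z_c$ lies in the final set $N$. It is positive on the path that stays at $z^*$, which has positive probability. It follows that
$$0=\sum_zv(z)\,\mathrm E(\phi\mid Z_c=z)=v(z^*)\,\mathrm E(\phi\mid Z_c=z^*)\ne0,$$
a contradiction.

For $F_c$, let $S$ be the support of a nonzero right null vector. Process $t=1,\dots,c$, with minima in place of maxima and factors $Y_t-m_t$. The resulting sets $N$ cannot be left. The same argument shows that $\mathrm E[\phi\,1\{Z_c=z\}]$ is nonzero for exactly one $z\in S$, again a contradiction. □

### A.3. Change of basis

Relating equivalent hidden Markov representations by a change of basis is classical (Gilbert, 1959; Wandell et al., 1974). Here the basis varies with time.

**Lemma 3.** *Let a learning HMM satisfy Assumption 1 and condition (a) of Theorem 1. Consider any HMM with at most $r$ states and the same response distribution. It has exactly $r$ states, $A$ and $\bar A$ are invertible, and there are invertible matrices $G_t$, $t\in\mathbb Z$, such that*
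$$AG_{t+1}=G_t\bar A,\qquad G_t\mathbf 1=\mathbf 1\qquad(t\in\mathbb Z),\tag{A2}$$
$$D_tG_t=G_t\bar D_t\qquad(t\in I_2).\tag{A3}$$
*If $G_t=I$ for all $t$, the two models coincide.*

*Proof.* Let $c=\max I_1$. By Lemma 2, the joint probability matrix $F_cB_c=\bar F_c\bar B_c$ has rank $r$. The competitor therefore has $r$ states, and some invertible $G_c$ satisfies $B_c=G_c\bar B_c$ and $\bar F_c=F_cG_c$. The matrices $A$ and $\bar A$ are invertible because they are left factors of $B_c$ and $\bar B_c$. Summing columns gives $G_c\mathbf 1=\mathbf 1$. Hence $G_t=A^{c-t}G_c\bar A^{t-c}$ satisfies (A2).

For $t>c$ and a function $\phi$ of $Y_t,\dots,Y_T$, let $b_t(\phi)$ be the column vector with entries $\mathrm E(\phi\mid Z_t=z)$. The identity $B_c=G_c\bar B_c$ gives $A^{t-c}b_t(\phi)=G_c\bar A^{t-c}\bar b_t(\phi)$, that is,
$$b_t(\phi)=G_t\bar b_t(\phi).\tag{A4}$$
For $t\in I_2$, this yields $B_t=G_t\bar B_t$ and $D_tB_t=G_t\bar D_t\bar B_t$. Since $B_t$ has rank $r$ by Lemma 2, (A3) follows.

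Now suppose that $G_t\equiv I$. Then $\bar A=A$, and (A4) with $\phi=1\{Y_t=y\}$ gives $\bar P_t=P_t$ for $t>c$. Also $\bar F_c=F_c$. The sum of all rows of $F_c$ is $\pi A^{c-1}$, which determines $\pi$. For $t\le c$, the sum of the rows with $y_t=y$ is $\pi A^{t-1}\operatorname{diag}(P_t(y,\cdot))A^{c-t}$. This determines $P_t$ because $\pi A^{t-1}>0$. □

**Lemma 4.** *In the setting of Lemma 3, let $J\subseteq I_2$ contain an item separating each pair of true states. Suppose that the competitor satisfies (1) for $t\in J$. Define the partial order $z\preceq z'$ by $\theta_t(z)\le\theta_t(z')$ for all $t\in J$. After relabeling the competitor's states:*

*(a) the $(z,z')$ entries of $A$, $\bar A$, and every $G_t$ vanish unless $z\preceq z'$;*

*(b) $G_t(z,z')=0$ whenever $t\in J$ separates $z$ and $z'$.*

*Proof.* Fix $t\in J$ and $x\in\mathbb R$. Put $N=\{\theta_t\le x\}$ and $\bar N=\{\bar\theta_t\le x\}$. By (A3), $G_t$ maps each eigenspace of $\bar D_t$ onto the corresponding eigenspace of $D_t$, so $G_t\mathbb R^{\bar N}=\mathbb R^N$. By (1) and invertibility, $A\mathbb R^N=\mathbb R^N$ and $\bar A\mathbb R^{\bar N}=\mathbb R^{\bar N}$. Equation (A2) then gives $G_s\mathbb R^{\bar N}=\mathbb R^N$ for every $s\in\mathbb Z$.

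Let $\theta(z)=(\theta_t(z))_{t\in J}$. Intersecting over $t\in J$ gives
$$G_s\mathbb R^{\{\bar\theta\le x\}}=\mathbb R^{\{\theta\le x\}}\qquad\text{for every vector }x=(x_t)_{t\in J}.\tag{A5}$$
Comparing dimensions shows that the collections $\{\bar\theta(z)\}$ and $\{\theta(z)\}$ have the same multivariate counting distribution function. They are therefore equal, and we may relabel so that $\bar\theta=\theta$. Part (a) follows from (1) and from (A5) with $x=\theta(z')$. Part (b) holds because $G_t$ now commutes with $D_t$. □

### A.4. Completion of the proof

Apply Lemma 4 with $J=I_2$. We show by downward induction in $\preceq$ that each row of every $G_t$ is the corresponding row of $I$.

Fix a state $\alpha$ and assume the claim for all $\gamma\succ\alpha$. By (A2), $\bar A(\gamma,\cdot)=A(\gamma,\cdot)$ for these $\gamma$. Put $a=A(\alpha,\alpha)$ and $\bar a=\bar A(\alpha,\alpha)$. Both are positive because the matrices are nonnegative, triangular, and invertible. Define
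$$x_\beta(t)=a^tG_t(\alpha,\beta),\qquad\mathcal L=(\mathsf S-a)(\mathsf S-\bar a).$$
Row $\alpha$ of (A2) gives $x_\alpha(t)=\xi\bar a^t$ for a constant $\xi$. For $\beta\succ\alpha$ it gives
$$\big(\mathsf S-A(\beta,\beta)\big)x_\beta(t)=\xi\bar A(\alpha,\beta)\bar a^t-A(\alpha,\beta)a^t+\sum_{\alpha\prec\gamma\prec\beta}A(\gamma,\beta)x_\gamma(t).\tag{A6}$$
The row-sum identity in (A2) becomes
$$\xi\bar a^t+\sum_{\beta\succ\alpha}x_\beta(t)=a^t.\tag{A7}$$

Suppose that $\beta\succ\alpha$ is minimal with $x_\beta\not\equiv0$. The sum in (A6) vanishes, so $\mathcal L(\mathsf S-A(\beta,\beta))x_\beta\equiv0$. By Lemma 4(b) and condition (b) of the theorem, $x_\beta$ has three zeros. This contradicts Lemma 1(b).

Hence $x_\beta\equiv0$ for all $\beta\succ\alpha$, and (A7) gives $G_t(\alpha,\alpha)=1$. The induction yields $G_t\equiv I$, and Lemma 3 finishes the proof. □

## B. Proof of Theorem 2 and its corollaries

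### B.1. Necessity

Fix $k$ and put $\alpha'=\langle k\rangle$ and $\alpha=\alpha'\setminus\{k\}$. Only pure items for $k$ separate these two profiles. If there are none, take $A=I$. Initial probability can then be moved between $\alpha$ and $\alpha'$ without changing the response distribution. Thus (C1) is necessary.

Suppose that (C1) holds but (C2) fails for $k$ and $j$. Let $f$ be the first pure item for $k$. Put $\gamma'=\langle j\rangle\cup\langle k\rangle$ and $\gamma=\gamma'\setminus\{j\}$. These are profiles, and
$$\alpha\subsetneq\alpha'\subseteq\gamma\subsetneq\gamma'.$$
No item before $f$ separates $\alpha$ and $\alpha'$. An item separates $\gamma$ and $\gamma'$ exactly when it isolates $j$ given $k$, so no item from $f$ onward separates them.

Let $u=e_\alpha-e_{\alpha'}$ and $v=e_{\gamma'}-e_\gamma$, where the $e$'s are coordinate vectors. Take $\pi$ uniform, so that $\pi u=0$. Choose $A$ as follows, with all unmentioned states absorbing.

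- If $\alpha'\ne\gamma$, each of $\alpha$ and $\alpha'$ stays put with probability $1/2$ and moves to each of $\gamma$ and $\gamma'$ with probability $1/4$.
- If $\alpha'=\gamma$, use the same row for $\alpha$, and let $A(\gamma,\gamma)=1/4$ and $A(\gamma,\gamma')=3/4$.

In both cases $u$ is a right eigenvector of $A$ and $v^\top$ is a left eigenvector. The same is true for $A_\epsilon=A+\epsilon uv^\top$, which is an admissible transition matrix for small $|\epsilon|$.

Fix the item parameters and a response pattern $y$, and let $R_t=\operatorname{diag}(P_t(y_t,\cdot))$. The probability of $y$ is $\pi R_1A_\epsilon R_2\cdots A_\epsilon R_T\mathbf 1$. Its derivative in $\epsilon$ is
$$\sum_{t=1}^{T-1}\big(\pi R_1A_\epsilon\cdots A_\epsilon R_t\,u\big)\big(v^\top R_{t+1}A_\epsilon\cdots A_\epsilon R_T\mathbf 1\big).$$
For $t<f$, the vector $u$ is an eigenvector of every matrix in the first factor, so that factor is a multiple of $\pi u=0$. For $t\ge f$, the second factor is likewise a multiple of $v^\top\mathbf 1=0$. The response distribution does not depend on $\epsilon$, which proves (a).

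The same calculation proves Example 1. There $u=e_\emptyset-e_{\{2\}}$ and $v=e_{\{1,2\}}-e_{\{2\}}$ satisfy $A_0u=0.6u$ and $v^\top A_0=0.6v^\top$.

### B.2. Sufficiency: notation

Assume either that the schedule is a session schedule satisfying (C1) and (C2), or that the hypothesis of (c) holds. We prove identifiability and nonsingularity together by treating two cases.

- In the *finite case*, $\omega,\bar\omega\in\Omega$ have the same response distribution. For a quantity $x$ depending on the parameters, write $\delta x=\bar x-x$.
- In the *infinitesimal case*, $\delta$ is a directional derivative at $\omega$, within the affine hull of $\Omega$, that annihilates all response probabilities. Here we put $\bar x=x$.

In both cases $\delta(xy)=(\delta x)y+\bar x\,\delta y$, and we must show that $\delta\omega=0$. In the infinitesimal case this says that the Jacobian is injective. Since every response pattern has positive probability, that is equivalent to nonsingularity of the Fisher information. The moment identities below are polynomial in the parameters, so they may also be differentiated at boundary points of $\Omega$.

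### B.3. Interior items

Let $i<t<l$ be items with the same requirement. Their ideal responses satisfy $X_i\le X_t\le X_l$, as in the latent distance model of Lazarsfeld and Henry (1968). Put $d_s=h_s-g_s$ and $p_s=\mathrm EX_s$. Assumption 1 gives $0<p_s<1$.

Let $C$ denote covariances of the responses, and let $\kappa$ be the joint third central moment of $Y_i,Y_t,Y_l$. Conditional independence gives
$$C_{it}=d_id_tp_i(1-p_t),\qquad C_{tl}=d_td_lp_t(1-p_l),\qquad C_{il}=d_id_lp_i(1-p_l),$$
$$\kappa=d_id_td_l\,p_i(1-2p_t)(1-p_l).$$
Consequently,
$$d_t=\sqrt{(\kappa/C_{il})^2+4C_{it}C_{tl}/C_{il}},\qquad g_t=\mathrm EY_t-\tfrac12\big(d_t-\kappa/C_{il}\big).$$
These are smooth functions of the response distribution, so $\delta g_t=\delta h_t=0$ for every interior item.

For distinct items, $\mathrm E\prod X_t=\mathrm E\prod\{(Y_t-g_t)/d_t\}$. Every function of binary variables is a multilinear polynomial in them. Hence
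$$\delta\,\mathrm E\phi=0\quad\text{for every function $\phi$ of the ideal responses to interior items.}\tag{B1}$$

### B.4. The transition matrix and the initial distribution

We prove $\delta A(\alpha,\cdot)=0$ by downward induction on $\alpha$. The row of the full profile is fixed. Let $\alpha\ne[K]$, and assume the claim for all profiles strictly containing $\alpha$. Let $\Phi$ be the set of profiles containing $\alpha$, and regard $\Delta=\delta A(\alpha,\cdot)$ as a row vector on $\Phi$.

**Step 1: Restriction to $\Phi$.** Let $s_k$ be the second pure item for $k$, which is interior. Put
$$c=\max_{k\in\alpha}s_k,\qquad W=\prod_{k\in\alpha}X_{s_k},$$
with $c=1$ and $W=1$ when $\alpha=\emptyset$. For $t\ge c$, the row vector $\mu_t(\beta)=\mathrm E[W1\{Z_t=\beta\}]$ is supported on $\Phi$. The path that stays at $\alpha$ shows that $\bar\mu_c(\alpha)>0$.

For $j\notin\alpha$, let $T_j$ be the set of interior items $t\ge c$ such that $X_t=1\{j\in Z_t\}$ whenever $Z_t\in\Phi$. If $\alpha=\emptyset$, then $T_j$ contains the interior pure items for $j$. Otherwise $c=s_k$ for some $k\in\alpha$. Then $j\notin\langle k\rangle$, and $T_j$ contains every interior item after $s_k$ that isolates $j$ given $k$.

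Under (c), it follows that $|T_j|\ge r+1$. For a session schedule, $T_j$ contains two consecutive occasions $t_j$ and $t_j+1$. To see this, take the second and third items of a session supplied by (C1) when $\alpha=\emptyset$, and by (C2) otherwise. In the latter case the session has a requirement different from $\langle k\rangle$, so it begins after $s_k$.

**Step 2: An augmented linear system.** Add one index $*$ to $\Phi$ and define
$$\nu_t=\big(\bar\mu_t(\alpha),\ \delta\mu_t\big),\qquad M=\begin{bmatrix}\bar A(\alpha,\alpha)&\Delta\\0&A_\Phi\end{bmatrix},\qquad w=\begin{bmatrix}0\\\mathbf 1\end{bmatrix},$$
where $A_\Phi$ is the restriction of $A$ to $\Phi$. Since $\Delta\mathbf 1=0$, we have $Mw=w$.

Let $p$ be any parameter-dependent row vector supported on $\Phi$. The induction hypothesis gives $\delta(pA)=(\delta p)A+\bar p(\alpha)\Delta$. Also $(\bar p\bar A)(\alpha)=\bar p(\alpha)\bar A(\alpha,\alpha)$. Thus one transition multiplies $(\bar p(\alpha),\delta p)$ on the right by $M$. In particular $\nu_t=\nu_cM^{t-c}$, and we use this formula to define $\nu_t$ for all $t\in\mathbb Z$.

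For $t\ge c$, consider $\phi=\prod_{s=t}^Tf_s(Z_s)$, where $f_s(Z_s)$ is a function of $X_s$ for interior $s$ and equals one otherwise. Let $\Lambda_s$ be diagonal, with entry $f_s(\beta)$ at $\beta\in\Phi$ and entry $f_s(\alpha)$ at $*$. Put
$$\eta_t(\phi)=\Lambda_tM\Lambda_{t+1}\cdots M\Lambda_Tw .$$
The entry of $\eta_t(\phi)$ at $\beta\in\Phi$ is $\mathrm E(\phi\mid Z_t=\beta)$. Propagating $\nu_t$ through these factors and using (B1) gives
$$\nu_t\,\eta_t(\phi)=\delta\,\mathrm E(W\phi)=0.\tag{B2}$$

**Step 3: Propagation of zeros.** We claim that for $\beta\in\Phi$ and $j\notin\alpha$,
$$\nu_t(\beta)=0\ \text{ for all }t\in T_j\quad\Longrightarrow\quad\nu_t(\beta)=0\ \text{ for all }t.\tag{B3}$$

The matrix $M$ is triangular, has positive diagonal, and has order at most $r+1$. Under (c), the claim follows from the Cayley–Hamilton theorem and Lemma 1(b).

For a session schedule we use a shift argument, in the spirit of Ho and Kalman (1966). For $\gamma\in\Phi$, define
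$$\phi_\gamma=\prod_{i\notin\gamma}(1-X_{t_i}),\qquad\phi'_\gamma=\prod_{i\notin\gamma}(1-X_{t_i+1}).$$
The entry of $\eta_c(\phi_\gamma)$ at $\beta\in\Phi$ vanishes unless $\beta\subseteq\gamma$, and it is positive when $\beta=\gamma$. The $|\Phi|$ vectors $\eta_c(\phi_\gamma)$ are therefore linearly independent in a space of dimension $|\Phi|+1$. By (B2), their annihilator is spanned by the nonzero vector $\nu_c$.

Items $t_i$ and $t_i+1$ have the same requirement, and $Mw=w$. Hence $\eta_c(\phi'_\gamma)=M\eta_c(\phi_\gamma)$. By (B2) again, $\nu_cM$ lies in the same annihilator. Comparing entries at $*$ gives $\nu_cM=\bar A(\alpha,\alpha)\nu_c$. Every sequence $\nu_t(\beta)$ is thus geometric with positive ratio, which proves (B3).

**Step 4: Elimination of profiles.** Let $S$ be the set of $\beta\in\Phi\setminus\{\alpha\}$ for which $\nu_t(\beta)$ is not identically zero. Suppose that $S\ne\emptyset$, and put $\ell_i=\max T_i$ for $i\notin\alpha$. Among the attributes outside $\alpha$ that belong to some member of $S$, choose $j$ with the smallest $\ell_j$. Let $\beta$ be minimal among the members of $S$ that contain $j$. For $t\in T_j$, apply (B2) to
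$$\phi=X_t\prod_{i\notin\beta:\ \ell_i\ge\ell_j}(1-X_{\ell_i}).$$

The entries of $\eta_t(\phi)$ at $*$ and $\alpha$ vanish because $j\notin\alpha$. Suppose that its entry at $\beta'\in S$ is nonzero. Then $j\in\beta'$. Any $i\in\beta'\setminus\beta$ would satisfy $\ell_i\ge\ell_j$ and would force $\phi=0$, so $\beta'\subseteq\beta$. Minimality gives $\beta'=\beta$.

The entry at $\beta$ is positive, because the chain may stay at $\beta$. Hence $\nu_t(\beta)=0$ for all $t\in T_j$. By (B3), this contradicts $\beta\in S$.

Thus $S=\emptyset$. Since $\nu_tw=\nu_cw=0$ by (B2), also $\nu_t(\alpha)=0$. Therefore $\delta\mu_c=\delta\mu_{c+1}=0$. The identity $\nu_{c+1}=\nu_cM$ now gives $\bar\mu_c(\alpha)\Delta=0$, so $\Delta=0$. This completes the induction and proves $\delta A=0$. For $\alpha=\emptyset$ we have $\mu_c=\pi$, so $\delta\pi=0$ as well.

### B.5. The remaining items

Let $t$ be an item that is not interior, and put $L=\{k:s_k>t\}$. For each profile $\gamma$, define
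$$\psi_\gamma=\prod_{k\in\gamma\setminus L}X_{s_k}\prod_{k\in L\setminus\gamma}(1-X_{s_k}),\qquad H(\gamma,\beta)=\mathrm E[\psi_\gamma1\{Z_t=\beta\}].$$
Since there is no forgetting, $H(\gamma,\beta)=0$ unless $\gamma\triangle L\subseteq\beta\triangle L$, where $\triangle$ denotes symmetric difference. Constant paths give $H(\gamma,\gamma)>0$. Thus $H$ is invertible, and $\delta H=0$ by Section B.4.

Conditional independence gives
$$\mathrm E[\psi_\gamma1\{Y_t=y\}]=\sum_\beta H(\gamma,\beta)P_t(y,\beta).$$
On the left, each $X_{s_k}$ may be replaced by $(Y_{s_k}-g_{s_k})/d_{s_k}$, so $\delta$ of the left side is zero. Hence $\delta P_t=0$, and Theorem 2 is proved. Sections B.3–B.5 do not use the form of $P_t$ for noninterior items, which justifies Remark 3. □

### B.6. The corollaries

For Corollary 1, suppose that a pure item for $i$ isolates $j$ given $k$. Then $j\in\langle i\rangle\subseteq\langle j\rangle\cup\langle k\rangle$. If $i\in\langle k\rangle$, then $j\in\langle k\rangle$, which is excluded. So $i\in\langle j\rangle$, and hence $i=j$. Conversely, a pure item for $j$ always isolates $j$ given $k$. Condition (C2) thus says that some item for $j$ follows the first item for $k$ whenever $j\notin\langle k\rangle$.

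For Corollary 2, let $p(\omega)$ be the vector of response-pattern probabilities. There is a constant $C$ such that
$$\|\omega-\omega'\|\le C\,\|p(\omega)-p(\omega')\|\qquad(\omega,\omega'\in\Omega_0).$$
Otherwise, take a convergent sequence of pairs that violate this bound with $C\to\infty$. Distinct limits contradict identifiability. With equal limits, a subsequence of the normalized differences converges to a nonzero null vector of the Jacobian, which is also impossible.

The observed frequencies $\hat p$ satisfy $\mathrm E\|\hat p-p(\omega)\|^2\le1/n$. By the definition of $\hat\omega$, we have $\|p(\hat\omega)-p(\omega)\|\le2\|\hat p-p(\omega)\|$. The mean squared error is therefore at most $4C^2/n$. □

## C. Proof of Theorem 3

### C.1. The competitor has no forgetting

Call the three stretches $I_1,I_2,I_3$. Pure items are two-level, and one for each attribute suffices to separate all pairs of profiles. Hence $I_1$ and $I_3$ are resolving and Lemma 3 applies. Let $J\subseteq I_2$ consist of two pure items for each attribute.

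Fix $k$, let $s<s'$ be its items in $J$, and put $d=s'-s$. Let $N$ be the set of profiles without $k$. By (A3), $\bar\theta_t$ takes only the values $g_t$ and $h_t$ for $t=s,s'$. Moreover, the set $\bar N_t=\{\bar\theta_t=g_t\}$ satisfies $G_t\mathbb R^{\bar N_t}=\mathbb R^N$. Since $A^dG_{s'}=G_s\bar A^d$ and $A\mathbb R^N=\mathbb R^N$, we obtain
$$\bar A^d\,\mathbb R^{\bar N_{s'}}=\mathbb R^{\bar N_s}.$$

The positive diagonal of $\bar A^d$ implies $\bar N_{s'}\subseteq\bar N_s$. The two sets have the same size, so they coincide. For $z\notin\bar N_s$ and $z'\in\bar N_s$, it follows that
$$0=\bar A^d(z,z')\ge\bar A(z,z)^{d-1}\bar A(z,z'),$$
and hence $\bar A(z,z')=0$. The competitor thus satisfies (1) on $J$. Lemma 4 applies, and $\preceq$ is inclusion of profiles.

### C.2. Two separations suffice

We repeat the induction of Section A.4 with the same notation. It suffices to deduce from (A6) and (A7) that $x_\beta\equiv0$ for all $\beta\supsetneq\alpha$. Call $|\beta\setminus\alpha|$ the *level* of $\beta$. Pure items for different attributes occupy different occasions. By Lemma 4(b), $x_\beta$ has at least two zeros at level one and at least four zeros at higher levels. Put $\sigma=1$ if $\bar a\ge a$, and $\sigma=-1$ otherwise.

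**Level one.** We show that
$$x_\beta\not\equiv0\quad\Longrightarrow\quad\sigma\mathcal Lx_\beta>0\ \text{ everywhere}.\tag{A8}$$
Let $\lambda=A(\beta,\beta)$, and let $s<s'$ be zeros of $x_\beta$. Equation (A6) reads
$$(\mathsf S-\lambda)x_\beta(t)=p\bar a^t-qa^t,\qquad p=\xi\bar A(\alpha,\beta),\quad q=A(\alpha,\beta)\ge0 .$$
By (A1), a positively weighted sum of the right side over $s\le t<s'$ is zero. Thus $p$ is a positive multiple of $q$. If $q=0$ or $\bar a=a$, the right side vanishes identically, and then $x_\beta\equiv0$.

So $x_\beta\not\equiv0$ implies $p>0$ and $\bar a\ne a$. In that case,
$$(\mathsf S-a)(\mathsf S-\lambda)\,\sigma x_\beta(t)=p\,|\bar a-a|\,\bar a^t>0,$$
and Lemma 1(a) gives $\sigma x_\beta(s'+1)>0$. The sequence $\mathcal Lx_\beta$ is geometric with ratio $\lambda$. It is nonzero by Lemma 1(b), and it has the sign of $x_\beta(s'+1)$ by Lemma 1(a). This proves (A8).

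**Higher levels.** We show by induction on the level that $x_\beta\equiv0$ at every level of at least two. Applying $\sigma\mathcal L$ to (A6) and using the induction hypothesis gives
$$\mathcal L\big(\mathsf S-A(\beta,\beta)\big)\,\sigma x_\beta=\sum_{\gamma\text{ of level one}}A(\gamma,\beta)\,\sigma\mathcal Lx_\gamma .$$
By (A8), the right side is either positive everywhere or identically zero. The operator on the left has order three, and $x_\beta$ has four zeros. Lemma 1(a) excludes the first possibility, and Lemma 1(b) then gives $x_\beta\equiv0$.

**Conclusion.** Applying $\sigma\mathcal L$ to (A7) gives
$$\sum_{\gamma\text{ of level one}}\sigma\mathcal Lx_\gamma\equiv0 .$$
By (A8), all sequences of level one vanish too. Hence $G_t\equiv I$, and the relabeled competitor equals the true model by Lemma 3. If the competitor belongs to $\Omega$, the relabeling preserves the ideal response to every pure item, so it is the identity. This proves (a).

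### C.3. Three items do not suffice

Suppose that there is no hierarchy, all items are pure, and attribute $k$ has $m\le3$ items. Restrict attention to parameters under which the attributes start and evolve independently. The responses to these $m$ items are then independent of all other responses.

Their distribution has $2^m-1$ free probabilities. It depends continuously on $2m+2$ parameters that range over an open set: the item parameters, the initial probability of attribute $k$, and its learning probability. For $m\le3$ we have $2m+2>2^m-1$, so this map is not injective, by invariance of domain. Together with (a), this proves (b). □
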